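# APPROXIMATE MINIMUM CUT-SETS UNDER A FIXED CONGRUENCE CONSTRAINT IN ALMOST-LINEAR TIME

Claude

*Autonomous unpublished manuscript*

Let the nodes of an undirected graph be labelled by elements of an abelian group of order $m$. We consider the problem of finding a minimum cut-set one side of which has a prescribed total label. The odd minimum cut-set problem of Padberg and Rao is an instance with $m=2$. For polynomially bounded integer edge-weights we give a randomized algorithm that comes within a factor $1+\varepsilon$ of the optimum in time $2^{(m/\varepsilon)^{O(1)}}N^{1+o(1)}$, where $N$ is the size of the graph. The time is thus almost linear for every fixed group and accuracy. Already for $m=3$, an exact algorithm of this speed would detect triangles in almost-linear time.

## 0. Introduction.

Let $G=(V,E)$ be an undirected graph with nonnegative integer edge-weights bounded by a polynomial in $|V|$, and put $N=|V|+|E|$. For $S\subseteq V$ we write $\delta(S)$ for the capacity of the cut-set $(S:V-S)$. Let $\Gamma$ be an abelian group of order $m\ge2$, given by its addition table. Every node $v$ carries a label $\gamma(v)\in\Gamma$, and $\gamma(S)$ denotes the sum of the labels in $S$. Given $r\in\Gamma$, we study the following problem.

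(P) *Minimize $\delta(S)$ subject to $\emptyset\ne S\ne V$ and $\gamma(S)=r$.*

Its optimal value is denoted by OPT. Padberg and Rao [23] solved the case $m=2$, $\gamma(V)=0$, $r=1$ by showing that one edge of a Gomory–Hu cut-tree [11] defines an optimal solution. With the cut-tree algorithm of [2] their method takes time $N^{1+o(1)}$.

Even cut-sets and other parity conditions were treated in [3], [9], [10] and [12]. Nägele, Sudakov and Zenklusen [21] solved (P) exactly in time $N^{O(m)}$ for cyclic groups of prime-power order, as a case of constrained submodular minimization. They also handled a fixed number of congruences with the same prime-power modulus. Nägele and Zenklusen [22] gave a randomized approximation scheme for every fixed cyclic group. The degree of its polynomial time bound depends on $m$ and on the accuracy.

We remove both the group and the accuracy from the exponent. Our main result, Theorem 4.2, is that *for every $\Gamma$ and $0<\varepsilon\le1$, a solution of a feasible problem (P) with capacity at most $(1+\varepsilon)\mathrm{OPT}$ can be found with high probability in time*
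$$2^{(m/\varepsilon)^{O(1)}}N^{1+o(1)}.\tag{0.1}$$
The terms $O(1)$ and $o(1)$ do not depend on $m$ or $\varepsilon$. To our knowledge, no approximation scheme for (P) was known in which the exponent of $N$ is independent of $m$. The result is approximate, and it does not speed up the odd cut-set problem itself. It carries the running time known for that problem over to every fixed group.

Schemes with running times of this type exist for minimum $k$-cuts [18], [19]. They sample edges until the optimal cut has few of them. In (P), nodes with label zero may form many long, light paths that such sampling destroys. We therefore work with minimum cuts between sets of terminals.

In §1 we extend the cut-tree theorem of [23] and reduce (P) to a problem with well-connected terminals. In §2 we show that a set of such terminals can be divided in only a few essentially different ways. This is the main new ingredient. In §3 we find good divisions by random shrinking, and in §4 we assemble the algorithm. In §5 we discuss special cases and explain why the approximation is needed.

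We use two deterministic subroutines throughout. A maximum flow in a network of size $s$ with integer capacities at most $U$ takes time $s^{1+o(1)}\log U$ [4]. A cut-tree on all nodes takes time $N^{1+o(1)}$ for polynomially bounded weights [2].

## 1. Cut-trees and labelled cut-sets.

We may assume that $r\notin\{0,\gamma(V)\}$, so that $\emptyset$ and $V$ are automatically infeasible. To arrange this, give the labels a second coordinate in $\mathbb Z_2$, uniformly at random subject to total zero, and prescribe the value 1 for it. This doubles $m$, and a fixed optimal set stays feasible with probability $1/2$. We repeat the entire calculation $O(\log N)$ times and keep the best answer.

**LEMMA 1.1.** *If (P) is feasible and $r\notin\{0,\gamma(V)\}$, then some feasible set is crossed by at most $m-1$ edges of the cut-tree, each of weight at most OPT.*

PROOF. A tree edge that crosses an optimal set has weight at most OPT. Among the feasible sets crossed only by edges of weight at most OPT, choose $S$ with the smallest number $t$ of crossing edges. Deleting these edges leaves $t+1$ subtrees. Give a subtree $C$ the value $-\gamma(C)$ if $C\subseteq S$, and $\gamma(C)$ otherwise.

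Any $m$ elements of $\Gamma$ include a nonempty subfamily with sum zero. So if $t\ge m$, some but not all of the subtrees can change sides without changing $\gamma(S)$. The new crossing edges form a proper subset of the old ones, a contradiction. ∎

For $m=2$ this is the theorem of Padberg and Rao, stated for a cut-tree on all nodes. In general, let $\lambda$ be the least total weight of the tree edges crossing a feasible set. Dynamic programming on the tree finds $\lambda$, or detects infeasibility, in time $O(m^2N)$. The capacity of a set never exceeds its weight in the tree, so
$$\mathrm{OPT}\le\lambda\le(m-1)\mathrm{OPT}.$$
If $\lambda=0$ we are done, and we assume $\lambda>0$.

EXAMPLE. Take a cycle of unit edges on $3m-2$ nodes, all labelled $1\in\mathbb Z_m$, and let $r=-1$. Then $\mathrm{OPT}=2$. A star with edges of weight 2 is a cut-tree, and it gives $\lambda=2(m-1)$. Thus the upper bound can be attained.

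We shall reduce (P) to the following problem, in which the sets $\emptyset$ and $V$ are permitted.

(Q) *Let $K$ be a set of labelled terminals in a graph, and suppose that every cut-set separating two terminals has capacity at least $\eta>0$. Let $g\in\Gamma$, let $k\ge2$ be an integer, and put $\mu=\min\{\delta(S)\mid\gamma(S\cap K)=g\}$. Provided that $\mu\le k\eta$, find $S$ with $\gamma(S\cap K)=g$ and $\delta(S)\le\mu+\eta$.*

Put
$$k=\lceil 11m^4/\varepsilon\rceil+2,\qquad \eta=\lambda/(k-2).$$
Deleting the tree edges of weight less than $\eta$ partitions $V$ into *classes*. A set that splits a class has capacity at least $\eta$. The deleted edges form a tree on the classes, which we root arbitrarily. Let $T_K$ be the union of the class $K$ and its descendants. Then $\delta(T_K)<\eta$.

For a family $J$ of classes and $K\in J$, let $R_K^J$ be obtained from $T_K$ by removing $T_{K'}$ for all proper descendants $K'\in J$ of $K$. These sets are disjoint. The edges that leave at least one of them have total weight at most $|J|\eta$, whence
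$$\sum_{K\in J}\delta(R_K^J)\le2|J|\eta.\tag{1.1}$$

The next lemma adapts an idea of [22]: cheap disjoint sets with equal labels allow one to pass to a quotient group.

**LEMMA 1.2.** *In time $m^{O(1)}N$ one can find a subgroup $H$ and a family $J_0$ of fewer than $2m^2$ classes with the following properties. Every class outside $J_0$ has its label in $H$. If $\gamma(S)\in r+H$ and $S$ splits at most $m-1$ classes outside $J_0$, then $S$ can be changed, within the same time, into a feasible set of capacity at most $\delta(S)+2m^3\eta$.*

PROOF. Start with $H_0=\{0\}$. As long as at least $2m^2$ classes have labels outside $H_j$, perform round $j$: mark the first $2m^2$ of them in postorder. Among these, *reserve* $2m$ that have the same label $g_j$, and put $H_{j+1}=H_j+\langle g_j\rangle$. There are at most $\log_2m$ rounds. Let $H$ be the last subgroup, let $J_0$ consist of the classes with labels outside $H$, and let $J$ consist of all marked classes. Then $|J|\le2m^3$.

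Suppose that $K$ was reserved in round $j$. Every descendant of $K$ with label outside $H_j$ was marked in that round. Hence all classes in $R_K^J$ other than $K$ have labels in $H_j$. It follows that $\gamma(R_K^J)\in g_j+H_j$ and that $R_K^J$ contains no class of $J_0$.

Call such a set $R_K^J$ *free* if $S$ splits no class in it. Every round has at least $m+1$ free sets. Remove all free sets from $S$, which keeps $\gamma(S)$ in $r+H$. Now take the rounds in reverse order. If $r-\gamma(S)\in H_{j+1}$, then adding a suitable number, less than $m$, of the free sets of round $j$ gives $r-\gamma(S)\in H_j$. At the end $\gamma(S)=r$. Every new edge of the cut-set leaves a free set, so the capacity has grown by at most $|J|\eta$. ∎

For a class $K$, obtain $V_K$ from $T_K$ by removing $T_{K'}$, where $K'$ is a child with $|T_{K'}|$ largest, if there is a child. Then $\delta(V_K)<2\eta$. Form $G_K$ by shrinking $V-V_K$, if nonempty, to one node, and shrinking each class in $V_K$ other than $K$ to one node. A node of $G$ lies in $O(\log N)$ sets $V_K$, so the graphs $G_K$ have total size $O(N\log N)$. Let $\mu_K(g)$ be the optimal value of (Q) in $G_K$ with terminal set $K$.

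**LEMMA 1.3.** *For every $S\subseteq V$ we have $\mu_K(\gamma(S\cap K))\le\delta(S)+2\eta$.*

PROOF. The set $S'=S\cap V_K$ has capacity at most $\delta(S)+2\eta$. Suppose that it splits a class in $T=T_{K'}$, where $K'$ is a child of $K$. Then $T\subseteq V_K$ and $\delta(S'\cap T)\ge\eta>\delta(T)$. Submodularity gives $\delta(S'\cup T)<\delta(S')$, and we replace $S'$ by $S'\cup T$. After treating all such children we have a cut of $G_K$ that meets $K$ in $S\cap K$. ∎

**THEOREM 1.1.** *Given answers to (Q) for all graphs $G_K$ and all $g$ with $\mu_K(g)\le k\eta$, a solution of (P) of capacity at most $(1+\varepsilon)\mathrm{OPT}$ can be found in time $m^{O(1)}N\log N$.*

PROOF. Let $S^*$ be optimal and put $g_K=\gamma(S^*\cap K)$. By repeatedly discarding subfamilies with sum zero, we obtain a family $J\supseteq J_0$ with $|J-J_0|\le m-1$ and $\sum_{K\in J}g_K=r$. Lemma 1.3 gives $\mu_K(g_K)\le\lambda+2\eta=k\eta$. Applied to the sets $S^*\cap R_K^J$, together with (1.1), it also gives
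$$\sum_{K\in J}\mu_K(g_K)\le\mathrm{OPT}+4|J|\eta .$$

Regard the answers as subsets of $V$. By dynamic programming, choose $J'\supseteq J_0$ with $|J'-J_0|\le m-1$ and one answer $S_K$ for each $K\in J'$, so as to minimize $\sum\delta(S_K)$ subject to $\sum\gamma(S_K\cap K)=r$. The minimum is at most $\mathrm{OPT}+5|J|\eta$. Put
$$S=\bigcup_{K\in J'}(S_K\cap R_K^{J'}).$$
This set splits no class outside $J'$, so $\gamma(S)\in r+H$. By (1.1) and Lemma 1.2 we obtain a feasible set whose capacity exceeds OPT by at most
$$\bigl(5|J|+2|J'|+2m^3\bigr)\eta\le\bigl(7(2m^2+m)+2m^3\bigr)\eta\le11m^3\eta\le\varepsilon\,\mathrm{OPT}.\qquad∎$$

## 2. Cut-sets between terminals.

From now on $G$, $K$, $k$ and $\eta$ refer to an instance of (Q), and $N$ is its size. For $A\subseteq K$ put
$$f(A)=\min\{\delta(S)\mid S\cap K=A\}.$$
The function $f$ is submodular, and $f(A)=f(K-A)$. If $A$ is a Boolean combination of $A_1,\dots,A_j$, then $f(A)\le\sum f(A_i)$, as one sees by taking the same combination of minimum cuts. We call $S\cap X$ the *trace* of $S$ on $X$. The *atoms* of a family of subsets of $X$ are the maximal nonempty subsets of $X$ that no member splits.

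The following lemma is the multiflow theorem of Lovász [20] and Cherkassky [5], with the recursion of Ibaraki, Karzanov and Nagamochi [15]. We include a proof because we need the amounts sent between all pairs.

**LEMMA 2.1.** *Let $\mathcal P$ be a partition of $K$, and let the weights be polynomially bounded integers. In time $N^{1+o(1)}$ one can find a weighted graph $D$ on $\mathcal P$ such that every part $P$ has weighted degree $f(P)$, and the edges leaving any subfamily of $\mathcal P$ have total weight at most $f$ of its union.*

PROOF. Shrink every part to one terminal. It suffices to pack walks between distinct terminals, within the capacities, so that the total amount ending at each terminal $v$ is $f(v)$. For each walk we store only its amount and its first and last edge. An edge between two terminals is taken as a walk and deleted, which lowers $f$ at both ends by its weight.

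Suppose there are three terminals $a,b,c$, adding isolated ones if necessary. Take a maximum flow from $a$ to $\{b,c\}$ and augment it as far as possible along residual paths from $c$ to $b$. These paths avoid the nodes reachable from $a$. Hence the resulting flow $x$ has net outflow $f(a)$ at $a$ and net inflow $f(b)$ at $b$. Let $y$ be a maximum flow from $c$ to $\{a,b\}$.

As in [14], use the two flows $(x+y)/2$ and $(x-y)/2$. Since
$$\tfrac12|\alpha+\alpha'|+\tfrac12|\alpha-\alpha'|=\max(|\alpha|,|\alpha'|),$$
they jointly respect the capacities, and their absolute net values at a terminal $v$ add up to $f(v)$. Split each terminal into one copy per incident edge, decompose the two flows into paths, and discard the paths that return to the same terminal. The amount at $v$ is at least $f(v)$, and it cannot be larger. Dynamic trees [26] list the ends and amounts of linearly many paths in near-linear time.

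With more terminals, take a minimum cut between two halves of them, and solve the two problems obtained by shrinking either side to a new terminal. By submodularity the values $f(v)$ of the old terminals are unchanged. The value of the new terminal equals its weighted degree, so both solutions saturate every edge of the cut. Join their walks along these edges. The joined list is no longer than the two lists together.

The recursion has depth $O(\log N)$. At any depth each nonterminal occurs in at most one subproblem, so the subproblems at that depth have total size $O(N)$. ∎

For $Z,Z'\subseteq X\subseteq K$ define
$$\varphi_X(Z)=f(Z)+f(X)-f(X-Z),\qquad d_X(Z,Z')=\varphi_X(Z\cup Z')-\varphi_X(Z\cap Z').$$
Part (b) below shows that $d_X$ measures how differently $Z$ and $Z'$ interact with the terminals outside $X$. Part (d) is known as monogamy of mutual information [13], and its derivation from multiflows appears in [7].

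**LEMMA 2.2.**

(a) *The function $\varphi_X$ is nondecreasing, with $\varphi_X(\emptyset)=0$ and $\varphi_X(X)=2f(X)$. Also $d_X(X-Z,X-Z')=d_X(Z,Z')$.*

(b) *For $U\subseteq K-X$ we have $f(Z'\cup U)-f(Z')\le f(Z\cup U)-f(Z)+d_X(Z,Z')$.*

(c) *If the sets $C$ partition $X$, then $d_X(Z,Z')\le\sum_C d_C(Z\cap C,Z'\cap C)$.*

(d) *If $Z_1,\dots,Z_j\subseteq X$ are disjoint, then $\sum\varphi_X(Z_i)\le2f(X)$.*

PROOF. Put $Y=K-X$. For $B\subseteq B'\subseteq X$, the function $\Delta(U)=f(B'\cup U)-f(B\cup U)$ is nonincreasing on the subsets of $Y$. By the symmetry of $f$,
$$\varphi_X(B')-\varphi_X(B)=\Delta(\emptyset)-\Delta(Y).\tag{2.1}$$
This and the identity $\varphi_X(X-Z)=2f(X)-\varphi_X(Z)$ give (a).

For (b), put $\psi(B)=f(B)-f(B\cup U)$. By (2.1), $0\le\psi(B')-\psi(B)\le\varphi_X(B')-\varphi_X(B)$. Thus $\psi(Z)$ and $\psi(Z')$ both lie between $\psi(Z\cap Z')$ and $\psi(Z\cup Z')$, which differ by at most $d_X(Z,Z')$.

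If $B'-B\subseteq C\subseteq X$, submodularity gives
$$\Delta(\emptyset)\le f(B'\cap C)-f(B\cap C),\qquad \Delta(Y)\ge f(B'\cup(K-C))-f(B\cup(K-C)).$$
Hence (2.1) is at most $\varphi_C(B'\cap C)-\varphi_C(B\cap C)$. Passing from $Z\cap Z'$ to $Z\cup Z'$ one set $C$ at a time proves (c).

For (d), we may assume $Y\ne\emptyset$, since otherwise $\varphi_X=0$. Apply Lemma 2.1 to the partition formed by $Y$, the sets $Z_i$ and the rest. It gives $f(Z_i\cup Y)\ge f(Z_i)+f(Y)-2D(Z_i,Y)$, that is, $\varphi_X(Z_i)\le2D(Z_i,Y)$. Now sum over $i$. ∎

We want to bound the number of sets that are pairwise far apart in the sense of $d_X$. Two combinatorial lemmas are needed. A *witness* for a relation $\rho$ and a family $\mathcal B$ is an object $Z$ such that $\rho(Z,Z')$ holds for all $Z'\in\mathcal B$.

**LEMMA 2.3.** *Let $u\ge1$ irreflexive relations be given on a set $\mathcal A$ of at least $2L(4uL)^u$ objects. Then there is $\mathcal B\subseteq\mathcal A$ of size $L$ such that each relation either has a witness in $\mathcal A$ for $\mathcal B$ or holds for no pair in $\mathcal B$.*

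PROOF. Keep a current set, initially $\mathcal A$, and let $s$ be its size. Suppose that, for a relation which has no witness yet, some current object is related to at least $s/(4uL)$ current objects. Make it the witness and keep only those objects. This happens at most $u$ times, so at the end $s\ge2L$. The remaining relations together define a graph of average degree at most $s/(2L)$. By Turán's theorem it has an independent set of size $L$. ∎

Identify a linearly ordered set $X$ with $\{1,\dots,|X|\}$. We say that $Z\subseteq X$ has *boundary points* $z^1<\dots<z^\kappa$, all of them non-integers, if $Z$ consists of the elements that exceed an odd number of these points. If membership in $Z$ changes fewer than $\kappa$ times along $X$, then $Z$ has such a description, since unused points can be placed above $|X|$.

Call a family *simple on $C$* if its traces on $C$ are nested, or are pairwise disjoint, or have pairwise disjoint complements in $C$. We speak of the first, second and third kind.

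**LEMMA 2.4.** *There is an absolute constant $c$ with the following property. Let $\mathcal A$ consist of at least $(2\kappa L)^{c\kappa^4}$ subsets of $X$, each with $\kappa\ge2$ boundary points. Then there are $\mathcal G,\mathcal L\subseteq\mathcal A$ with $|\mathcal G|\le5\kappa^2$ and $|\mathcal L|=L$ such that $\mathcal L$ is simple on every atom of $\mathcal G$.*

PROOF. Perturb the boundary points so that all of them are distinct. We apply Lemma 2.3 twice, each time with at most $\kappa^2$ relations. The assumed size of $\mathcal A$ leaves at least $L+5\kappa^2$ members after the second application.

First, for $a<b$, relate $Z$ to $Z'$ if $z'^a<z^a<z'^b$. We obtain a family $\mathcal B$ such that, for each pair $a<b$, the intervals $(z^a,z^b)$ of its members either all contain a point supplied by a witness or are pairwise disjoint. Cut the line at one such point for each pair $(a,a+1)$ that has a witness. This divides it into at most $\kappa$ *zones*. In a given zone, all members of $\mathcal B$ have boundary points with the same indices $a,\dots,b$.

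If $a<b$, the pair $(a,b)$ has no witness. Indeed, for each $i$ with $a\le i<b$ the intervals $(z^i,z^{i+1})$ are pairwise disjoint, so a witness point could serve fewer than $\kappa$ members. Hence the intervals $[z^a,z^b]$ of the members are pairwise disjoint.

Within the zone, membership to the left of $z^a$ is fixed by the parity of $a$, and membership to the right of $z^b$ by the parity of $b$. If $b-a$ is even, these two states differ and the traces on the zone are nested. If $b-a$ is odd, they agree and $\mathcal B$ is simple of the second or third kind. We assign each zone its kind accordingly.

Second, for each ordered pair $C,C'$ of distinct zones of the first kind, relate $Z$ to $Z'$ if
$$Z\cap C\subsetneq Z'\cap C\quad\text{and}\quad Z\cap C'\supsetneq Z'\cap C'.\tag{2.2}$$
Lemma 2.3, applied to $\mathcal B$, gives a subfamily $\mathcal B'$. Let $\mathcal G\subseteq\mathcal B$ consist of the witnesses of this second application, two distinct members of $\mathcal B'$, and, for each zone of the first kind, members of $\mathcal B'$ with the smallest and the largest trace. Then $2\le|\mathcal G|\le\kappa^2+2\kappa+2\le5\kappa^2$. Choose $L$ members of $\mathcal B'-\mathcal G$ for $\mathcal L$.

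Consider an element that lies in no member of $\mathcal G$. Its zone is not of the third kind. If the zone is of the first kind, the element lies in no member of $\mathcal L$. If it is of the second kind, the element lies in at most one. So $\mathcal L$ has pairwise disjoint traces on the atom formed by these elements. Symmetrically, $\mathcal L$ is simple of the third kind on the atom of elements that lie in all members of $\mathcal G$.

In any other atom, an element of a zone of the second kind lies in no member of $\mathcal L$, and an element of a zone of the third kind lies in all of them. Suppose that $Z,Z'\in\mathcal L$ have incomparable traces on this atom, and choose $v\in Z'-Z$ and $v'\in Z-Z'$ in it. These elements lie in distinct zones $C,C'$ of the first kind, and (2.2) holds. That relation therefore has a witness $Z_0\in\mathcal G$. From $Z_0\cap C\subseteq Z$ and $Z\cap C'\subseteq Z_0$ we get $v\notin Z_0$ and $v'\in Z_0$. This is impossible within one atom, so the traces are nested. ∎

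Now fix $X\subseteq K$ and $M$ with $f(X)\le M$. Fix also a weighted graph $G'$ whose nodes include $X$ and in which every cut-set separating two nodes of $X$ has capacity at least $\eta/4$. Call $Z\subseteq X$ *admissible* if $f(Z)\le M$ and $Z$ is the trace of a cut of $G'$ with capacity at most $(k+1)\eta$.

**THEOREM 2.1.**

(a) *Any $\ell$ admissible sets have at most $1+16(k+1)\ell$ atoms.*

(b) *Let $0<\xi\le M$. A family of admissible sets in which $d_X(Z,Z')>\xi$ for all distinct $Z,Z'$ has at most $(kM/\xi)^{O(k^7)}$ members.*

PROOF. We may assume $|X|\ge2$. If a set of nodes has edge-connectivity at least $w$, then trees containing it can be fractionally packed with total value at least $w/2$. This is a standard consequence of splitting-off and spanning-tree packing; see [1, §3.1].

Choose a random tree from such a packing for $X$ in $G'$, and order $X$ by depth-first search. The expected number of tree edges in a cut-set of capacity at most $(k+1)\eta$ is at most $8(k+1)$. So membership in an admissible set changes at most $16(k+1)$ times along the order, in expectation. This proves (a).

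For (b), Markov's inequality gives an order in which at least half of the family has $\kappa=32(k+1)+1$ boundary points. Put $\nu=6\kappa^3$, and suppose that this half is large enough for Lemma 2.4 with
$$L=1+\lceil1+24\nu\kappa^2M/\xi\rceil^{\nu}.$$
The family $\mathcal G$ has at most $\nu$ atoms. Each atom $C$ is a Boolean combination of $X$ and members of $\mathcal G$, so $f(C)\le6\kappa^2M$.

For each $C$ we divide $\mathcal L$ into at most $1+4\nu f(C)/\xi$ groups, such that the traces of any two members of a group have $d_C\le\xi/\nu$. If the traces are nested, group them by the integer part of $\nu\varphi_C/\xi$.

If the traces are disjoint, take a maximal matching of pairs of members whose traces have $d_C>\xi/\nu$. For such a pair, $d_C$ is the value of $\varphi_C$ on the union of the two traces. By Lemma 2.2(d) the matching has at most $2\nu f(C)/\xi$ pairs. Each matched member forms its own group, and the unmatched members form one group. The third kind reduces to this case by Lemma 2.2(a).

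By the choice of $L$, two members of $\mathcal L$ share a group for every $C$. Lemma 2.2(c) gives $d_X\le\xi$ for them, a contradiction. Hence the family has fewer than $2(2\kappa L)^{c\kappa^4}=(kM/\xi)^{O(k^7)}$ members. ∎

## 3. Random shrinking.

Theorem 2.1 says that few divisions of $X$ need to be kept. We now show how to find them. The method is a variant of random contraction [16], applied to the graph $D$ of Lemma 2.1. We retain $X$ and $G'$ from §2 and put $Y=K-X$.

**LEMMA 3.1.** *Let a partition $\mathcal P$ of $X$ and numbers $q\ge2$ and $M'\ge\xi>0$ be given. There is a randomized procedure that makes $O(k+\log q)$ calls to Lemma 2.1, in $G'$ or $G$, and outputs at most $m$ subsets of $X$ with the following property.*

*Suppose that $Z$ is a union of at most $q$ parts, that $Z$ is the trace of a cut of $G'$ with capacity at most $(k+1)\eta$, and that*
$$f(X)+\sum_{P\in\mathcal P,\,P\subseteq Z}f(P)\le M'.\tag{3.1}$$
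*Then, with probability at least $(qM'/\xi)^{-O(k)}$, some output $Z'$ satisfies $\gamma(Z')=\gamma(Z)$ and*
$$f(Z'\cup U)\le f(Z\cup U)+2\xi\quad\text{for all }U\subseteq Y.$$

PROOF. A *round with rate $\theta$* computes $D$ for the current partition, selects each edge $e$ independently with probability $1-\exp(-\theta D(e))$, and merges parts joined by selected edges. Thus a set of edges of total weight $w$ is left unselected with probability $e^{-\theta w}$. There are two stages. The procedure does not know $Z$, so it chooses the number of rounds of each stage uniformly from the range found below.

*Stage 1.* Work in $G'$ with terminal set $X$, and use the rate $8/\eta$. Suppose that $Z$ consists of $s\ge16(k+1)$ parts. Each has degree at least $\eta/4$ in $D$, and the edges leaving $Z$ weigh at most $(k+1)\eta$. So at least $s/2$ parts are joined to other parts of $Z$ with weight at least $\eta/8$.

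Each of these parts meets a selected edge inside $Z$ with probability greater than $1/2$. The expected number that do is at least $s/4$, so with probability at least $1/7$ at least $s/8$ do. Independently, no edge leaving $Z$ is selected with probability at least $e^{-8(k+1)}$. When both events occur, $Z$ remains a union of parts, and their number is at most $15s/16$.

After at most $\lceil16\ln q\rceil$ such rounds, $Z$ has fewer than $16(k+1)$ parts. Including the choice of the number of rounds, the stage succeeds with probability $q^{-O(k)}$. By subadditivity, (3.1) still holds.

*Stage 2.* Add $Y$ as a further part, isolated in $D$ if it is empty. Work in $G$ with the rate $1/M'$. Since $f(Y)=f(X)$, the parts of $Z\cup Y$ have total degree at most $M'$.

Suppose that the edges of $D$ inside $Z\cup Y$ weigh more than $\xi$. With probability at least $e^{-1}\xi/(2M')$, one of them is selected and no edge leaving $Z\cup Y$ is selected. This lowers the number of parts of $Z\cup Y$ and does not raise their total degree. After at most $16(k+1)$ such rounds the inner weight is at most $\xi$. The stage therefore succeeds with probability $(2M'/\xi)^{-O(k)}$.

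At the end, let $Y\cup Z_0$ be the part descended from $Y$, where $Z_0\subseteq X$. For each label in $\Gamma$, find by dynamic programming a family of other parts with that total label and least total $f$-value. Output the union of $Z_0$ and this family, if there is one.

Suppose both stages succeed, and let $P_1,\dots,P_j$ be the parts of $Z-Z_0$. Lemma 2.1 gives
$$f(Z\cup Y)\ge f(Z_0\cup Y)+\sum f(P_i)-2\xi.$$
By submodularity, the same inequality holds with any $U\subseteq Y$ in place of $Y$. The output $Z'$ for the label $\gamma(Z-Z_0)$ has $\gamma(Z')=\gamma(Z)$ and, by subadditivity,
$$f(Z'\cup U)\le f(Z_0\cup U)+\sum f(P_i)\le f(Z\cup U)+2\xi.\qquad∎$$

## 4. The algorithm.

We now solve (Q). The case $|K|\le1$ is trivial, and if $N<k$ we try all cuts. Otherwise we delete the edges of weight zero and keep only the component containing $K$.

Cap all weights at $(k+2)\eta$ and round them up to multiples of $\eta/(2N)$. After scaling they are integers of size $O(N^2)$, and the connectivity of $K$ is still at least $\eta$. The capacity of an optimal set $S^*$ grows by at most $\eta/2$. A cut-set of new capacity at most $(k+1)\eta$ contains no capped edge, so its old capacity is no larger than its new one. It is therefore enough to work with the new weights, where $\delta(S^*)\le(k+\frac12)\eta$, and to come within $\eta/2$ of $\delta(S^*)$.

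We use the decomposition theorem of Räcke, Shah and Täubig [25], with the running time due to Peng [24]. In time $N\log^{O(1)}N$, and with high probability, it constructs a rooted tree of height $h=O(\log N)$ whose vertices are subsets of $V$, called *clusters*. The root is $V$, the leaves are singletons, and the children of a cluster partition it. If the edge above each cluster $W$ has capacity $\delta(W)$, then any demands between leaves that can be routed in the tree can be routed in $G$ with congestion $\beta=\log^{O(1)}N$. We take $\beta\ge1$.

Apply this to a maximum flow in the tree from the leaves in $S^*$ to the other leaves. It follows that the clusters can be coloured *inside* and *outside*, in agreement with $S^*$ on the leaves, so that
$$\sum_{W\text{ switching}}\delta(W)\le\beta\,\delta(S^*).\tag{4.1}$$
Here a cluster is *switching* if its colour differs from that of its parent. The colouring is used only in the analysis. Put
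$$M=3\beta(k+1)\eta,\qquad p=M/\eta+h,\qquad b=p^2h,\qquad\xi=\eta/(6b).$$

Call a cluster $W$ *light* if $\delta(W)\le M/3$. The *blocks* of a light cluster $W$ are the equivalence classes of $K\cap W$ under the relation of having edge-connectivity at least $\eta/4$ in the induced graph $G[W]$. Blocks of different clusters are regarded as different, even if they are equal as sets.

Let $W'$ be a light proper descendant of a light cluster $W$, with no light cluster between them. Every block of $W'$ lies in one block of $W$, and we call it a *child* of that block. The blocks thus form a tree of height at most $h$ with root $K$, and blocks of equal depth are disjoint. For a block $X$, let $X^\circ$ be the set of its terminals that lie in no child.

**LEMMA 4.1.**

(a) *A light cluster has at most $p$ blocks, and each block $X$ satisfies $f(X)\le2M/3$.*

(b) *The set $S^*$ splits at most $b$ blocks.*

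(c) *If $X$ is a block of $W$, then all terminals in $X^\circ$ have the colour of $W$, and at most $p^2$ children of $X$ contain a terminal of the other colour.*

PROOF. If $W$ has just one block $X$, then $f(X)\le\delta(W)$. Suppose it has $j\ge2$ blocks. In a cut-tree of $G[W]$, deleting $j-1$ suitable edges of weight less than $\eta/4$ leaves components $W_1,\dots,W_j$ whose traces on $K$ are the blocks. Each $W_i$ separates two terminals, so
$$j\eta\le\sum\delta(W_i)\le M/3+j\eta/2.$$
Hence $j\eta\le2M/3$ and $\sum\delta(W_i)\le2M/3$, which proves (a).

By (4.1), every switching cluster is light. A switching cluster that meets $K$ either has capacity at least $\eta$ or contains $K$. So there are at most $p$ such clusters, and they have at most $ph$ proper ancestors. A terminal of $W$ whose colour differs from that of $W$ lies in a switching proper descendant of $W$. Together with (a), this gives (b) and (c). ∎

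The algorithm visits the blocks in order of decreasing depth. For a block $X$ of a cluster $W$ it computes a family $\mathcal R(X)$ of sets that are admissible with respect to $M$ and $G'=G[W]$. Keeping representatives of partial solutions in this way follows the general plan of recursive understanding [6].

1. Let $\mathcal P$ consist of $X^\circ$, if nonempty, and the atoms of $\mathcal R(X')$ for all children $X'$ of $X$.
2. Run the procedure of Lemma 3.1 independently $\tau$ times. The *candidates* are its outputs and their complements in $X$. Discard the candidates that are not admissible.
3. Scan the remaining candidates in order of nondecreasing $f$. Keep $Z$ unless a set $Z'$ already kept has $\gamma(Z')=\gamma(Z)$ and $d_X(Z,Z')\le\xi$.
4. Let $\mathcal R(X)$ consist of the sets kept, together with $\emptyset$ and $X$.

At the root, choose a member of $\mathcal R(K)$ with label $g$ and least $f$-value, and return a cut attaining that value. If there is no such member, return nothing.

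By Theorem 2.1(b), every family $\mathcal R(X)$ has at most $\ell=m(kM/\xi)^{O(k^7)}$ members. In step 2 we use
$$q=p^2\bigl(1+16(k+1)\ell\bigr),\qquad M'=(q+1)(\ell+1)M.$$
We take $\tau=(qM'/\xi)^{O(k)}\log(10b)$ large enough that, for any fixed $Z$ as in Lemma 3.1, all $\tau$ runs fail with probability at most $1/(10b)$.

**THEOREM 4.1.** *Problem (Q) can be solved with probability at least $1/2$ in time $(mk\log N)^{O(k^8)}N^{1+o(1)}$. Any set returned satisfies $\gamma(S\cap K)=g$.*

PROOF. Assume that the decomposition has been constructed correctly. For the analysis we maintain a set $A\subseteq K$ of label $g$, initially $S^*\cap K$. When a block $X$ is visited, we alter $A$ only inside $X$, so as to obtain $A\cap X\in\mathcal R(X)$. We do so only if $S^*$ splits $X$, and each alteration will raise $f(A)$ by at most $3\xi$. By Lemma 4.1(b), it follows that at all times
$$f(A)\le\delta(S^*)+3b\xi=\delta(S^*)+\eta/2\le(k+1)\eta .\tag{4.2}$$

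If $S^*$ does not split $X$, it splits no descendant of $X$. Then $A\cap X$ is $\emptyset$ or $X$, and there is nothing to do.

Let $S^*$ split the block $X$ of $W$, and suppose first that $W$ is coloured outside. For every child $X'$ we have $A\cap X'\in\mathcal R(X')$. By Lemma 4.1(c) and Theorem 2.1(a), the set $Z=A\cap X$ is a union of at most $q$ parts of $\mathcal P$. Each of them is a Boolean combination of at most $\ell+1$ sets of $f$-value at most $M$, so (3.1) holds. A cut attaining $f(A)$, restricted to $W$, has trace $Z$ on $X$ and capacity at most $(k+1)\eta$ in $G[W]$.

The set $Z$ depends only on earlier random choices. So, with probability at least $1-1/(10b)$, Lemma 3.1 supplies a candidate of the same label that can replace $A\cap X$ at a cost of at most $2\xi$. If $W$ is coloured inside, apply the same argument to $K-A$ and take the complement of the output in $X$.

Let $A'$ be the resulting set. It still satisfies (4.2), and
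$$f(A'\cap X)\le f(A')+f(X)\le M.$$
Restricting a cut attaining $f(A')$ to $W$ now shows that $A'\cap X$ is admissible. Either step 3 keeps this set, or it keeps a set of the same label, of no larger $f$-value, and with $d_X\le\xi$ to it. In the second case Lemma 2.2(b) permits another replacement at a cost of at most $\xi$.

All replacements succeed with probability at least $9/10$. At the root we then have $A\in\mathcal R(K)$, and (4.2) proves the required bound.

It remains to estimate the running time. The blocks are read off cut-trees of the graphs $G[W]$. We compute these one level at a time, on the disjoint union of the graphs padded to size $N$. Each $G[W]$ serves at most $p$ blocks.

The calculations in $G$ must be made local. Let $S_X$ be the inclusion-minimal cut attaining $f(X)$. For $Z\subseteq X$, submodularity shows that $f(Z)$ is attained inside $S_X$. Let $G^X$ be obtained by shrinking $V-S_X$ to one node, which represents $K-X$. At the root, $G^K=G$. Then $G^X$ gives the correct values of $f(Z)$ and, by symmetry, of $f(Z\cup(K-X))$. These are the only values used at $X$, so all evaluations and all calls to Lemma 2.1 in Stage 2 can be made in $G^X$.

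If $X$ and $X'$ are disjoint, so are $S_X$ and $S_{X'}$. This follows from their minimality and the inequality $\delta(S-S')+\delta(S'-S)\le\delta(S)+\delta(S')$. Hence the graphs $G^X$ at one depth have total size $O(N)$.

We construct them from the root downwards with the isolating cuts lemma [17]. Given disjoint terminal sets, that lemma finds the inclusion-minimal minimum cut separating each set from all the others, using maximum flows in graphs whose total size exceeds that of the input by a logarithmic factor. We apply it in $G^X$ to the children of $X$, the set $X^\circ$ and the shrunk node.

Finally, $q$ and $M'/\xi$ are at most $(mk\log N)^{O(k^7)}$. Each block therefore needs $(mk\log N)^{O(k^8)}$ maximum flows, calls to Lemma 2.1 and linear-time operations, all in $G[W]$ or $G^X$. Summing over the $O(\log N)$ depths completes the proof. ∎

We return to the original problem.

**THEOREM 4.2.** *Let $G$ be an undirected graph of size $N$ with polynomially bounded nonnegative integer weights, labelled by an abelian group of order $m$, and let $0<\varepsilon\le1$. If (P) is feasible, a randomized algorithm finds, with probability at least $1-1/N$, a feasible set of capacity at most $(1+\varepsilon)\mathrm{OPT}$ in time $2^{(m/\varepsilon)^{O(1)}}N^{1+o(1)}$.*

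PROOF. Apply Theorem 4.1 to every graph $G_K$ of §1 and every $g\in\Gamma$. Repeat each application $O(\log(mN))$ times and keep the best answer, and then use Theorem 1.1. The graphs have total size $O(N\log N)$, and $k=O(m^4/\varepsilon)$. The inequality
$$(\log_2N)^a\le2^{a^2}\,2^{(\log_2\log_2N)^2},$$
with $a=O(k^8)$, brings the running time into the form (0.1). ∎

## 5. Concluding remarks.

Padberg and Rao observed that their cut-tree theorem fails when the odd cut-set must separate two given nodes $s$ and $t$. This is the case $\Gamma=\mathbb Z_2^3$ of (P), with one coordinate for parity and one for each of $s$ and $t$. For every fixed $\varepsilon$ and polynomially bounded weights, Theorem 4.2 solves it within $1+\varepsilon$ in almost-linear time. The same holds for even cut-sets, and for cut-sets with prescribed parities on a fixed number of node sets, as in [9]. The time remains almost linear even when $m/\varepsilon$ grows like a sufficiently small power of $\log N$.

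A standard reduction, in the manner of [8], shows why one should not expect an exact algorithm with this running time. Let $F$ be a simple graph on $n\ge m$ nodes. Give its edges weight 1 and its nodes the label $1\in\mathbb Z_m$. Add a node $z$ with label $-n$, join it to every node $v$ with weight $n^2-\deg_F(v)$, and put $r=0$.

The total label is zero, so we may restrict (P) to sets $S$ that avoid $z$. Such a set is feasible exactly when $|S|$ is a positive multiple of $m$. Its capacity is $n^2|S|-2e(S)$, where $e(S)$ counts the edges of $F$ inside $S$. Thus an optimal set has $m$ nodes, and $\mathrm{OPT}=mn^2-m(m-1)$ if and only if $F$ has a clique of size $m$. Moreover, any $\varepsilon<n^{-3}$ forces an exact answer.

Three consequences follow. An exact almost-linear algorithm for $m=3$ would detect triangles in almost-linear time. A scheme running in time $t(m)(N/\varepsilon)^{O(1)}$, for any function $t$, would solve the W[1]-hard clique problem in fixed-parameter time. A scheme running in time $2^{(m/\varepsilon)^{o(1)}}N^{O(1)}$ would contradict the randomized exponential time hypothesis.

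We have made no attempt to lower the power of $m/\varepsilon$ in (0.1), and it is far too large for practical use. We do not know whether the dependence on $1/\varepsilon$ can be made polynomial for each fixed $m$ while keeping the time almost linear in $N$.
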